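# Finite Spectral Depth Sets a Sharp Sample Threshold Between Recovery and Memorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent from small initialization recovers a low-rank $d\times d$ matrix from order $d$ random measurements, even when the factorization has full width. We determine what becomes of this property when $K$ cubic Newton–Schulz iterations are applied to the normalized gradient, as in Muon. We consider continuous time, $n$ Gaussian measurements, a target of fixed rank $r$, and $d\to\infty$. For every sufficiently large fixed $K$ there is a phase transition at
$$n/d=\alpha_K=2(9/4)^K-r+O\big((4/9)^K\big).$$
Above it, the target is recovered exactly in the small-initialization limit. Below it, outside a window of relative width of order $(2/3)^K$, the training loss converges to zero while the predictor stays close to zero in Frobenius norm at all times. For rank one, we give $\alpha_K$ in closed form, show that recovery fails immediately below it, and compute the test error across the window. The results hold for every polynomially small initialization with condition number at most $d^2$.

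## 1 Introduction

Muon updates a weight matrix along an approximate polar factor of its gradient (Jordan et al., 2024; Bernstein and Newhouse, 2024). The approximation consists of a fixed number $K$ of Newton–Schulz iterations (Björck and Bowie, 1971). The cubic iteration sends large singular values of the normalized gradient nearly to one and multiplies small ones by the gain $a=(3/2)^K$. The depth $K$ is usually treated as a numerical parameter, and most analyses that retain it concern stationarity or training loss (Kim and Oh, 2026; Roy and Chakraborty, 2026; Shulgin et al., 2026).

Implicit bias has mainly been studied for exact polar updates. In matrix factorization, these learn different modes at equal speed (Ma et al., 2026; Kang et al., 2026; Rhee et al., 2026). They can weaken the simplicity bias of gradient descent (Dragutinović et al., 2026; Beneventano et al., 2026). Statistical consequences of spectral updates have been proved for linear classifiers with corrupted labels (Braun et al., 2026) and for associative memories (Kim et al., 2026).

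For gradient descent, a standard test of implicit bias is overparameterized matrix sensing (Gunasekar et al., 2017; Li et al., 2018; Li et al., 2021). Many predictors fit the data, and small initialization selects one close to the low-rank target. A number of Gaussian measurements proportional to the dimension suffices, with a constant depending only on the target spectrum (Stöger and Soltanolkotabi, 2021).

The closest work is that of Long (2026), who showed that $K$ controls the rank with which a trajectory leaves the origin. There, a weak direction with task eigenvalue $\lambda$ has growth rate $a\lambda/s-1$, where $s$ is a normalization set by the occupied directions. Under a residual-inertia condition, sufficient depth then avoids the first gradient-flow saddle. That analysis concerns training loss, in fixed dimension and from a two-scale initialization. With finitely many samples, however, the weak directions include sampling noise. This raises a statistical question: how many samples does depth $K$ require, and what is learned from fewer?

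We answer this question for Gaussian matrix sensing. The requirement is $n\approx2a^2d$. Thus **each Newton–Schulz iteration multiplies the sample complexity by $9/4$**, and the leading constant depends on neither the rank nor the condition number of the target. At a large fixed ratio $n/d$, two additional iterations turn exact recovery into nearly complete memorization, which early stopping cannot repair.

The threshold and its abruptness have separate explanations. For a target of unit Frobenius norm, the signal directions produce $s\approx1$, and the noise spectrum ends at $\delta=\sqrt{2d/n}$. Noise therefore enters when $a\delta>1$. It then spreads over a diverging number of directions at the spectral edge. The resulting part of the predictor has vanishing Frobenius norm, so it has no effect on a fresh measurement. On the training set, its predictions are proportional to the labels. It fits them before the signal has had time to grow.

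Two difficulties separate this picture from a proof. The edge has no spectral gap, so the entrance cannot be followed one direction at a time uniformly in the dimension. We control the matrix logarithm of the gradient Gram matrix instead. Also, the update has Lipschitz constant of order $a$, while the sampling error at the threshold has order $1/a$. Continuous dependence therefore does not compare the empirical and population paths. We use a variational estimate above the threshold and a closed system of scalar inequalities below it.

Section 2 states the results. Sections 3–5 treat entrance, recovery, and memorization, and Section 6 lists what remains open. The appendices contain the proofs.

**Notations.** The space $\mathbb S^d$ of symmetric matrices carries the trace inner product. Subscripts $F$, $\mathrm{op}$ and $*$ denote the Frobenius, operator and nuclear norms, and $\sigma_j$ is the $j$th largest singular value. For a projector $\Pi$, put $\Pi^\perp=I-\Pi$. Constants in $O(\cdot)$ and $\lesssim$, and generic constants $c>0$, depend only on the target spectrum. Constants in $O_K(\cdot)$ may also depend on $K$ and the limit of $n/d$. The symbol $o(1)$ refers to $d\to\infty$ with these parameters fixed, and $o_F(1)$ is a matrix of Frobenius norm $o(1)$.

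## 2 Main Results

### 2.1 Gaussian matrix sensing

Fix $\theta_1\ge\dots\ge\theta_r>0$ with $\sum_j\theta_j^2=1$. The target is $M_\star=\sum_j\theta_ju_ju_j^\top$, where $U=(u_1,\dots,u_r)\in\mathbb R^{d\times r}$ has orthonormal columns. Let $A_1,\dots,A_n$ be independent standard Gaussian elements of $\mathbb S^d$. Their diagonal entries have variance $1$ and their other entries have variance $1/2$. Set
$$\mathcal A(M)=n^{-1/2}(\langle A_l,M\rangle)_{l\le n},\qquad y=\mathcal A(M_\star),\qquad C=\mathcal A^*y.$$
For a factor $W\in\mathbb R^{m\times d}$, define
$$M=W^\top W,\quad z=y-\mathcal A(M),\quad \Phi=\tfrac12\|z\|^2,\quad R=\mathcal A^*z,\quad G=WR=-\tfrac12\nabla_W\Phi .$$
The root mean square error on a fresh measurement is $\|M-M_\star\|_F$. The zero predictor has error one.

Long (2026) uses rank-one measurements $x_lx_l^\top$. We use centered ones because, for rank-one designs, positivity alone can determine the interpolant (Demanet and Hand, 2014).

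**Assumption 1 (Proportional sampling).** As $d\to\infty$, $n/d\to\alpha\ge\alpha_{\min}:=200/\theta_r^2$. Equivalently, $\delta:=\sqrt{2/\alpha}\le\theta_r/10$.

### 2.2 Finite spectral depth and admissible initialization

Let $p_0(s)=s$ and $p_{k+1}=\frac32p_k-\frac12p_k^3$. Fix $K\ge1$ and write
$$p=p_K,\qquad p(s)=s\,q(s^2),\qquad a=q(0)=(3/2)^K,\qquad P(Y)=Yq(Y^\top Y).$$
Thus $P$ applies $p$ to each singular value. The dynamics is
$$\frac{dW}{d\tau}=H(G):=\|G\|_F\,P(G/\|G\|_F),\qquad H(0)=0. \tag{1}$$
This is the continuation flow of Long (2026).

**Definition 2 (Admissible initialization).** A factor $W(0)\in\mathbb R^{m\times d}$ with $m\ge d$ is admissible at scale $\varepsilon>0$ if $\|W(0)\|_{\rm op}=\varepsilon$ and $\sigma_d(W(0))\ge\varepsilon d^{-2}$.

A matrix of independent centered Gaussian entries with a common variance is admissible with probability tending to one. In the physical time $t=\varepsilon+\int_0^\tau\|G\|_F$, equation (1) becomes the Muon flow $\dot W=P(G/\|G\|_F)$.

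### 2.3 The sample threshold

Extend $p$ and $q$ beyond $[0,1]$ by $p(s)=1$ and $q(x)=x^{-1/2}$. Then $q$ is a decreasing bijection from $[0,\infty)$ onto $(0,a]$. Define
$$\bar\lambda_j=\theta_j+\frac{\delta^2}{4\theta_j},\qquad x_0=x_0(\alpha)=1-\sum_{j=1}^rq^{-1}(a\delta/\bar\lambda_j). \tag{2}$$
When positive, $x_0$ will be the share of the squared gradient norm carried by noise.

**Proposition 3 (Critical ratio).** For all sufficiently large $K$, the function $x_0$ is strictly decreasing on $[\alpha_{\min},\infty)$ and has a unique zero $\alpha_K$. It satisfies
$$\alpha_K=2a^2-r+O(a^{-2}),\qquad\text{and}\qquad \alpha_K=\tfrac12\big(a+\sqrt{a^2-1}\big)^2\quad\text{if }r=1.$$

We measure the distance below the threshold by
$$\chi=\frac{\alpha_K-\alpha}{\sqrt{2\alpha}}.$$

**Theorem 4 (Recovery and memorization).** There are $K_0$ and $\chi_0$, depending only on the target spectrum, with the following property. Fix $K\ge K_0$ and suppose Assumption 1 holds. There are $b,\gamma>0$ and events of probability tending to one on which the following assertions hold for every $m\ge d$ and every admissible initialization of scale $\varepsilon\le d^{-b}$.

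1. If $\alpha>\alpha_K$, then
$$\inf_{\tau\ge0}\|M(\tau)-M_\star\|_*\le\varepsilon^\gamma.$$
Moreover, with the data and $W(0)/\varepsilon$ fixed, the path converges for all small $\varepsilon$, and $M(\infty)\to M_\star$ as $\varepsilon\downarrow0$.
2. If $\chi\ge\chi_0$, then the path converges, its limit has zero training loss, and
$$\sup_{\tau\ge0}\|M(\tau)\|_F\lesssim1/\chi.$$
In particular, the test error is $1+O(1/\chi)$ at every time.

The range not covered has length $O(a)$, whereas $\alpha_K\sim2a^2$. For rank one we resolve this window as well.

**Theorem 5 (Rank-one error profile).** In the setting of Theorem 4, let $r=1$ and $\alpha<\alpha_K$. The path converges, its limit has zero training loss, and for an absolute constant $c_0>0$,
$$\|M(\infty)-M_\star\|_F=\frac{\chi}{1+\chi}\big(1+O(a^{-c_0})\big),\qquad \inf_{\tau\ge0}\|M(\tau)-M_\star\|_F\ge\frac{\chi}{1+\chi}-O(a^{-c_0}).$$

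The first error term is relative and uniform in $\alpha$. Hence, at each fixed $K\ge K_0$, the terminal error is bounded away from zero for every $\alpha\in[\alpha_{\min},\alpha_K)$. So $\alpha_K$ is the exact recovery threshold.

**Corollary 6 (Critical depth).** Let $\alpha$ exceed a constant depending on the target spectrum, and put $K_\star=\log_{9/4}(\alpha/2)$. Every depth $K_0\le K\le K_\star$ recovers the target in the sense of Theorem 4. Every depth $K\ge K_\star+1$ interpolates the data and has test error $1+O(\alpha^{-1/2})$ at all times.

Indeed, the first range has $\alpha\ge2a^2>\alpha_K$, and the second has $\chi\gtrsim\sqrt\alpha$. Gradient descent from small random initialization recovers the target from the same data (Stöger and Soltanolkotabi, 2021, Theorem 3.3).

## 3 Entrance in High Dimension

From now on $K$ is sufficiently large and $\alpha\ne\alpha_K$. We rescale $\mathcal A$ so that $\|y\|=1$, which changes neither the path nor its physical time. We work along a *regular sequence*: the data lie in the events of Lemma 12, and the initializations are admissible with $\log(1/\varepsilon)/\log d\to\infty$. Appendix A.2 explains why this suffices.

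Let $\lambda_1\ge\dots\ge\lambda_d$ and $v_1,\dots,v_d$ be the eigenvalues and eigenvectors of $C$, and put $V=(v_1,\dots,v_r)$. The first $r$ eigenvalues converge to the outliers $\bar\lambda_j$. The others fill $[-\delta,\delta]$. Write $\Pi_\xi$ for the spectral projector of $C$ associated with $[\delta-\xi,\infty)$.

### 3.1 Two estimates without spectral gaps

Near the origin, (1) is approximated by the homogeneous flow $dW/d\tau=H(WC)$. Define
$$N=CW^\top WC,\qquad Y=\frac{WC}{\|WC\|_F},\qquad X=Y^\top Y,$$
$$\psi(x)=\int_0^xq,\qquad L(X)=\operatorname{tr}(C\psi(X)),\qquad s(X)=\operatorname{tr}(CXq(X)).$$
Along this flow, with primes denoting $d/d\tau$,
$$(WC)'=WC\,q(X)C,\qquad(\log\|WC\|_F)'=s,\qquad Y'=Y(q(X)C-s). \tag{3}$$

**Lemma 7 (Monotonicity and logarithmic growth).** Along the homogeneous flow,
$$L'\ge\frac2a\|Y'\|_F^2,\qquad \Big\|\log\frac{N(\tau)}{\operatorname{tr}N(0)}-2a\tau C\Big\|_F=O_K\big(\sqrt d\log d+\tau\big). \tag{4}$$

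The functional $L$ is a matrix version of the concave function that Long (2026) uses for diagonal factors. Its monotonicity resembles that of the sorting flows of Brockett (1991). The second estimate replaces a spectral gap. Since $\|C\|_F$ has order $\sqrt d$, it forces some direction to grow at nearly the edge rate $a\delta$ once $\tau\gg\log d$.

### 3.2 The entrance shape

For $s>0$ define the convex function
$$D(s)=s+\sum_{j=1}^r\max_{x\ge0}\{\lambda_j\psi(x)-sx\}.$$
Let $s^\circ$ minimize $D$ on $[a\lambda_{r+1},\infty)$, and let $x_j^\circ$ be the corresponding maximizers. Put
$$X^\circ=\sum_{j\le r}x_j^\circ v_jv_j^\top,\qquad \pi_j=p\big(\sqrt{x_j^\circ}\big).$$
When the constraint on $s$ is inactive, the $\pi_j$ solve Long's shape equations for the first $r$ directions. When it is active, the noise edge determines the normalization.

**Theorem 8 (Entrance).** Let $t_0=a^{-k_0}$, where $k_0\ge2$ is a sufficiently large constant depending only on the target spectrum. The solution of (1) reaches physical time $t_0$ and satisfies $\|W\|_F\le2a\max\{t,t_0\}$ throughout. After a constant left orthogonal transformation,
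$$\frac{W|_{t=t_0}}{t_0}=\begin{pmatrix}\operatorname{diag}(\pi_j)V^\top\\ Z_0\end{pmatrix}(I+E)+o_F(1),\qquad\|E\|_{\rm op}\le\frac1a. \tag{5}$$

1. If $\alpha>\alpha_K$, then $Z_0=0$ and $\sigma_{r+1}(W|_{t=t_0})\le\varepsilon^{\gamma_1}$, where $\gamma_1>0$ depends only on $K$, $\alpha$ and the spectrum.
2. If $\alpha<\alpha_K$, then $\|Z_0\|_{\rm op}=o(1)$, $\|Z_0\|_F^2=a^2x_0+o(1)$, and $Z_0=Z_0\Pi_\xi$ for some $\xi=o(1)$.

The time $t_0$ is independent of the dimension and only polynomially small in $a$. Both continuation arguments use this fact.

## 4 Rank-$r$ Continuation and Exact Recovery

Above the threshold the entrance has rank $r$, but its continuation could still converge to a saddle of smaller rank. To exclude this, we compare it with
$$M_\star^t=\sum_j\min\{\theta_j,t^2\}\,u_ju_j^\top.$$
This is the known path of exact polar flow on a population loss from an aligned start (Dragutinović et al., 2026; Rhee et al., 2026). It also minimizes the population loss over $\{0\preceq M\preceq t^2I\}$, a set containing every predictor reachable by time $t$. We show that the excess population loss, divided by $t^2$, is almost nonincreasing.

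**Proposition 9 (Rank-$r$ continuation).** Let $\alpha>\alpha_K$. Let $\overline W$ solve (1) from the best rank-$r$ approximation of $W|_{t=t_0}$, with $\tau$ restarted at zero and $t$ starting at $t_0$. Its predictor satisfies
$$\|\overline M-M_\star^t\|_F\lesssim t\sqrt{\frac{\log a}{a}}\quad\text{while }t\le1,\qquad\|\overline M-M_\star\|_F\lesssim e^{-ct_0^2\tau}\quad\text{for all }\tau\ge0.$$

The discarded singular values are polynomially small in $\varepsilon$. The actual path therefore follows $\overline W$ for a time proportional to $\log(1/\varepsilon)$, which gives recovery.

## 5 Edge Continuation and Memorization

Let $\alpha<\alpha_K$. In the frame of (5), let $S$ be the first $r$ rows of $W$ and $Z$ the remaining rows. Put $\Pi=\Pi_\xi$ and $\tilde\chi=\delta a^2x_0$. Split the residual as $z=\beta y+z_\perp$ with $z_\perp\perp y$, and define
$$\rho=\|z\|,\quad\zeta=\|z_\perp\|,\quad\mu=\delta\|Z\Pi\|_F^2,\quad h=\frac{\|Z\Pi^\perp\|_F}{\|Z\Pi\|_F},\quad k=\frac{\mu}{\tilde\chi t^2}.$$
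Here $\mu$ is the fraction of the labels fitted by noise, and $h$ measures departure from the edge. At $t_0$ we have $h=O(1/a)$ and $k=1+O(1/a)$.

In this section and Appendix D, primes and time integrals refer to the clock $a\delta\tau$, started at $t=t_0$. Derivatives of norms are understood almost everywhere.

**Lemma 10 (Equations of the edge component).** Let $\xi\to0$ sufficiently slowly. On every interval starting at $t_0$ on which
$$h\le\tfrac1{10},\qquad k\ge\tfrac12,\qquad\textstyle\int\rho\le a^{1/4}, \tag{6}$$
we have, uniformly, $\|Z^\top Z\|_F=o(1)$ and
$$\|\mathcal A(Z^\top Z)-\mu y\|\le3\mu h+o(1), \tag{7}$$
$$|(\log\mu)'-2\beta|\le\zeta+o(\rho),\qquad h'\le2\max\{-\beta,0\}+2\zeta+o(\rho), \tag{8}$$
$$\delta\mu\rho^2/16\le\|ZR\|_F^2\le\delta^2\|Z\|_F^2\,\big(|\beta|+\zeta+o(\rho)\big)^2, \tag{9}$$
$$\rho'\le-\frac{\mu\rho}{16}-\frac{2\|SR\|_F^2}{a\delta\rho}. \tag{10}$$

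Equation (7) expresses memorization: a predictor of vanishing Frobenius norm reproduces a multiple of the labels. Equation (10) shows that this component reduces a residual in any direction, as in lazy training (Chizat et al., 2019).

We prove that (6) persists forever. Noise then completes the fit while $t^2=O(1/\chi)$, and $\|M\|_{\rm op}\le t^2$ limits the signal learned. For rank one near the threshold, noise and signal fit the fractions $\chi t^2$ and $t^2$ of the labels. Training ends when their sum is one, which gives the profile $\chi/(1+\chi)$.

## 6 Conclusion

In full-width matrix sensing, the Newton–Schulz depth determines the sample complexity. Once the gain lifts the edge of the noise spectrum above the signal normalization, the optimizer interpolates with noise directions. A more accurate orthogonalization thus requires more data.

The theorems concern cubic iterations in continuous time, without momentum or additive stabilization. They take $d\to\infty$ at fixed depth, and we have not computed $K_0$ or $b$. For $r\ge2$, the window $0<\chi<\chi_0$ remains open. Other open cases include depths growing with the dimension, finite learning rates, and the quintic iteration used in practice.

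## Appendix A Foundations and Random-Matrix Tools

We use the Daleckii–Krein formula and the Weyl, Hoffman–Wielandt and Davis–Kahan inequalities as given by Bhatia (1997).

### A.1 The update map and the critical ratio

**Lemma 11 (Update bounds).** For $s,x\in[0,1]$,
$$1\le q(x)\le a,\qquad\tfrac12\le-q'(x)\le a^3,\qquad0\le1-p(s)\le(1-s)^a. \tag{11}$$
For $x\ge0$,
$$q(x)\le\sqrt a/2\quad\Longrightarrow\quad p(\sqrt x)\ge1-e^{-\sqrt a}. \tag{12}$$
In Frobenius norm, $q$ is $a^3$-Lipschitz on $\{0\preceq X\preceq I\}$, $P$ is $a$-Lipschitz on the unit ball, and $H$ is $2a$-Lipschitz. Solutions of (1) exist for all $\tau\ge0$ and satisfy
$$\|\dot W\|_{\rm op}\le1,\quad\|W\|_{\rm op}\le t,\quad\|\dot W\|_F\le a,\quad\frac{d\Phi}{d\tau}=-2\langle G,H(G)\rangle\le-2\|G\|_F^2. \tag{13}$$
The flow commutes with left orthogonal transformations and preserves zero rows.

**Proof.** Induction gives $s\le p_k(s)\le\min\{1,(3/2)^ks\}$ and $0\le p_k'\le(3/2)^k$. Writing $p_k(s)=sq_k(s^2)$, we have
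$$-q_{k+1}'=\tfrac32(1-xq_k^2)(-q_k')+\tfrac12q_k^3,\qquad0\le xq_k^2\le1.$$
The bounds on $q'$ follow by induction. Next, $1-p_1(s)=(1-s)^2(1+s/2)\le(1-s)^{3/2}$, and iteration completes (11). Since $q(1/a)=\sqrt a\,p(a^{-1/2})\ge\sqrt a/2$, the premise of (12) implies $x\ge1/a$. This proves (12).

A scalar Lipschitz function acts on symmetric matrices with the same Frobenius Lipschitz constant. Symmetric dilation extends this fact to $P$, and differentiation gives the bound for $H$. A singular value decomposition gives (13). Finally, (1) reads $dW/d\tau=WRB$ with $I\preceq B\preceq aI$. The matrix $R$ stays bounded because $\Phi$ decreases, so there is no blow-up. Both $R$ and $B$ depend only on $M$, which gives the last assertion. ∎

**Proof (of Proposition 3).** The ratio $\delta/\bar\lambda_j$ increases with $\delta$ for $\delta<2\theta_j$. Hence $x_0$ decreases strictly in $\alpha$, and it tends to $-\infty$. Put $\bar\pi_j=p\big(\sqrt{q^{-1}(a\delta/\bar\lambda_j)}\big)$. From $p(s)=sq(s^2)$,
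$$a^2(1-x_0)=\sum_j\bar\pi_j^2\frac{\bar\lambda_j^2}{\delta^2}\le g(\alpha):=\sum_j\frac{\bar\lambda_j^2}{\delta^2}=\frac{\alpha+r}2+\frac1{8\alpha}\sum_j\theta_j^{-2}. \tag{14}$$
If $a\delta>\theta_r\sqrt a/2$, this gives $1-x_0=O(1/a)$. In particular $x_0(\alpha_{\min})>0$. Otherwise, (12) gives $a^2(1-x_0)=g(\alpha)(1-O(e^{-\sqrt a}))$. The zero therefore exists and has the stated expansion. For $r=1$, it solves $a\delta=1+\delta^2/4$, so $\delta/2=a-\sqrt{a^2-1}$. ∎

The same two cases show that, for $\alpha_{\min}\le\alpha<\alpha_K$,
$$a\delta>1,\qquad x_0+(a\delta)^{-2}=1+O(1/a),\qquad\tilde\chi\ge\delta(a^2-g(\alpha))\ge\chi-O(1). \tag{15}$$
If also $r=1$ and $\chi\le\sqrt a$, then $\alpha_K-\alpha\le2a^{3/2}$, and
$$a\delta=1+O(a^{-1/2}),\qquad x_0=O(a^{-1/2}),\qquad\tilde\chi=\chi(1+O(a^{-2})). \tag{16}$$
For the last relation, use $g(\alpha_K)=a^2$ and $1-\bar\pi_1^2\le2x_0^a$ in (14). They give $a^2x_0=g(\alpha_K)-g(\alpha)+O(a^2x_0^a)$, while $g'=\frac12+O(a^{-4})$ between $\alpha$ and $\alpha_K$.

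### A.2 Regular data

We use four standard facts. Here $A$ is standard Gaussian in $\mathbb S^d$, and limits hold in probability.

- The spectral distribution of $A/\sqrt n$ tends to the semicircle law on $[-\delta,\delta]$, and its norm tends to $\delta$. After adding $M_\star$, the first $r$ eigenvalues tend to $\bar\lambda_j$ and the next tends to $\delta$, provided $\theta_r>\delta/2$ (Benaych-Georges and Nadakuditi, 2011).
- For $j\le l\le d$, a $j\times l$ standard Gaussian matrix has smallest singular value at least $\sqrt l-\sqrt j-o(\sqrt d)$ (Davidson and Szarek, 2001).
- A $1$-Lipschitz function of a standard Gaussian vector exceeds its median by $u$ with probability at most $e^{-u^2/2}$.
- On a subset of the unit sphere with Gaussian width $w$, we have $\sup|\,\|\mathcal A(E)\|-1|\le w/\sqrt n+o(1)$ (Gordon, 1988).

**Lemma 12 (Regular data).** There are events $\Omega_d$ of probability tending to one such that every sequence of data sets in $\Omega_d$, rescaled to $\|y\|=1$, eventually has the following properties.

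**(R1)** We have $\|C-M_\star\|_{\rm op}\le\delta+o(1)$, $\lambda_j\to\bar\lambda_j$ for $j\le r$, $\lambda_{r+1}\to\delta$, and $\sigma_d(C)\ge d^{-3}$. The spectral distribution of $C$ tends to the semicircle law on $[-\delta,\delta]$.

**(R2)** If $E\in\mathbb S^d$ has rank at most $4r$, then $|\,\|\mathcal A(E)\|-\|E\|_F|\le3\sqrt r\,\delta\|E\|_F$.

**(R3)** For each sufficiently small fixed $\xi\in\{1,\frac12,\frac13,\dots\}$ and all large $d$, every unit $z\perp y$ admits a decomposition $\mathcal A^*z=R_1+R_2$ with $\|R_2\|_F\le1/\xi$ and
$$\|R_1\|_{\rm op}\le\delta+\sqrt\xi,\qquad\|\Pi_\xi R_1\Pi_\xi\|_{\rm op}\le\sqrt\xi,\qquad\|xR_1\Pi_\xi^\perp\|\ge(\delta/2-\sqrt\xi)\|x\| \tag{17}$$
for every row $x=x\Pi_\xi$.

Since $3\sqrt r\,\delta\le3/10$, (R2) implies
$$\|\mathcal A(E)\|\le2\|E\|_*,\qquad\|\mathcal A^*z\|_{\rm op}\le2\|z\|\qquad\text{for all }E,z. \tag{18}$$

**Proof.** Before rescaling, $\|y\|\to1$. It is thus enough to prove each bound with some slack for the original operator. Write $A_l=\sqrt n\,y_lM_\star+A_l^\perp$, where $A_l^\perp\perp M_\star$ is independent of $y$.

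Then $\sqrt n\,C/\|y\|=\sqrt n\|y\|M_\star+A^\perp$, with $A^\perp$ standard Gaussian on $M_\star^\perp$ and independent of $y$. The density of $\sqrt n\|y\|$ is uniformly bounded and $1$-strongly log-concave, with mode $\sqrt{n-1}$. The law of $C/\|y\|$ is therefore at most a constant multiple of the law of $\sqrt{1-1/n}\,M_\star+A/\sqrt n$. This gives the limits in (R1). The Gaussian coordinate of $A$ along $I/\sqrt d$ shifts all eigenvalues by a variable of variance $1/(nd)$. Conditioning on the other coordinates shows that $\sigma_d\le2d^{-3}$ has probability $O(d\sqrt{nd}\,d^{-3})=o(1)$.

Unit matrices of rank at most $4r$ have Gaussian width at most $2\sqrt r\,\mathbb E\|A\|_{\rm op}$. This proves (R2).

For (R3), condition on $(y,C)$. By (R1), $\operatorname{rank}\Pi_\xi=\varrho d$ with $\varrho=O_K(\xi^{3/2})$. With probability tending to one, $A/\sqrt n$ has norm $\delta+o(1)$, and its $\Pi_\xi$ block has norm at most $\delta\sqrt\varrho+o(1)$. Its off-diagonal block has smallest singular value at least $\frac\delta2(\sqrt{1-\varrho}-\sqrt\varrho)-o(1)$. For small $\xi$, it therefore belongs to the set $\mathcal N$ defined by (17) with $\sqrt\xi/2$ in place of $\sqrt\xi$.

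Given $y$, the family $\{\sum_lz_lA_l^\perp:z\perp y\}$ is independent of $C$. For a fixed unit $z\perp y$, the conditional law of $\mathcal A^*z$ is thus that of $(A-\langle A,M_\star\rangle M_\star)/\sqrt n$. Its Frobenius distance to $\mathcal N$ has median at most one. This distance exceeds $1/(2\xi)$ with probability at most $\exp(-n(1/(2\xi)-1)^2/2)$. Take a union bound over a $\xi$-net of size at most $(3/\xi)^n$. By (18), passing from the net to any unit $z\perp y$ adds a matrix of operator norm at most $2\xi$, which we include in $R_1$.

Only countably many conditions are involved, so a diagonal choice gives $\Omega_d$. ∎

It suffices to prove the bounds and convergence claims in Theorems 4 and 5 eventually along each regular sequence, with $\gamma$ and the implied constants independent of the sequence. Indeed, if no exponent $b$ worked for all large $d$, counterexamples for $b=1,2,\dots$ would form a regular sequence.

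## Appendix B Entrance Without Spectral Gaps

### B.1 The homogeneous flow

Let $x_i,e_i$ be the eigenvalues and eigenvectors of $X$. Put $q_i=q(x_i)$ and $C_{ij}=e_i^\top Ce_j$. Square brackets denote divided differences.

**Proof (of Lemma 7).** By (3), in this basis, $X'_{ij}=C_{ij}(x_iq_i+x_jq_j)-2sx_i\mathbf 1_{i=j}$, where $s=\sum_ix_iq_iC_{ii}$. Also,
$$\|Y'\|_F^2=\sum_ix_i\|q_iCe_i-se_i\|^2. \tag{19}$$
The Daleckii–Krein formula and $\sum_ix_i=1$ give
$$L'=2\sum_ix_i(q_iC_{ii}-s)^2+\sum_{i\ne j}C_{ij}^2\,\psi[x_i,x_j]\,(x_iq_i+x_jq_j).$$
Since $\psi[x_i,x_j]\ge1$ and $q_i\ge q_i^2/a$, comparison with (19) proves the first assertion.

Let $\Lambda=\log(N/\operatorname{tr}N(0))$. Admissibility, (R1) and (3) give
$$\|\Lambda(\tau)\|_{\rm op}=O_K(\log d+\tau). \tag{20}$$
The same formula gives $\Lambda'_{ij}=k_{ij}C_{ij}$, where $k_{ij}=\log[x_i,x_j]\,(x_iq_i+x_jq_j)$. Thus $k_{ii}=2q_i$. Since $\log[x_i,x_j]\ge2/(x_i+x_j)$,
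$$k_{ij}\ge2\min\{q_i,q_j\}\ge2a-2(a-q_i)-2(a-q_j).$$
Now $\sum_i(a-q_i)\le a^3$ by (11), and $\|C\|_{\rm op}\le2$. Hence
$$\langle\Lambda,\Lambda'-2aC\rangle\le4a^3\|\Lambda\|_{\rm op},\qquad\langle C,\Lambda'-2aC\rangle\ge-16a^3.$$
It follows that $(\|\Lambda-2a\tau C\|_F^2)'\le O_K(\log d+\tau)$. Integrate, using $\|\Lambda(0)\|_F=O(\sqrt d\log d)$. ∎

The differential of $L$ with respect to $Y$ has squared norm $4\sum_{i,j}x_i\psi[x_i,x_j]^2C_{ij}^2\le16a^2$. So $L$ is $O(a)$-Lipschitz in $Y$ on the unit sphere.

We next record the properties of $s^\circ$. The derivative $D'(s)$ is one minus the sum of the maximizers, so $D'(a\lambda_{r+1})\to x_0$.

- If $\alpha<\alpha_K$, then $s^\circ=a\lambda_{r+1}$ and $\sum_jx_j^\circ\to1-x_0$.
- If $\alpha>\alpha_K$, then $\sum_jx_j^\circ=1$ and $\lim s^\circ>a\delta$. Moreover, $(s^\circ)^2=\sum_j\lambda_j^2\pi_j^2\le4$.

In both cases
$$\lambda_1\le s^\circ<a\lambda_r,\qquad\lambda_jq(x_j^\circ)=s^\circ,\qquad\pi_j=s^\circ\sqrt{x_j^\circ}/\lambda_j\qquad(j\le r).$$
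Whenever $s^\circ=O(1)$, (12) gives $\pi_j=1-O(1/a)$.

Define $\Gamma(X)=D(s^\circ)-L(X)$ and $\omega(x)=\psi(x)-xq(x)$. Then $\omega(0)=0$ and $0\le\omega'(x)\le a^3x$ on $[0,1]$.

**Lemma 13 (Duality gap).** For $X\succeq0$ with $\operatorname{tr}X=1$,
$$\Gamma(X)\ge\frac{s^\circ}{4a}\|X-X^\circ\|_F^2+\sum_{j>r}\Big(\frac{s^\circ}a-\lambda_j\Big)v_j^\top Xv_j,\qquad|s(X)-s^\circ|\le a^{O(1)}\sqrt{\Gamma(X)}.$$

**Proof.** Put $x_j^\circ=0$ for $j>r$, $f_j(x)=\lambda_j\psi(x)-s^\circ x$, and $w_{ij}=\langle e_i,v_j\rangle^2$. These weights are doubly stochastic, so
$$\Gamma=\sum_{i,j}w_{ij}\big(f_j(x_j^\circ)-f_j(x_i)\big),\qquad\|X-X^\circ\|_F^2=\sum_{i,j}w_{ij}(x_i-x_j^\circ)^2.$$
For $j\le r$, (11) gives $f_j(x_j^\circ)-f_j(x)\ge\lambda_j(x-x_j^\circ)^2/4$, and $\lambda_j\ge s^\circ/a$. For $j>r$,
$$-f_j(x)=\Big(\frac{s^\circ}a-\lambda_j\Big)\psi(x)+\frac{s^\circ}a\big(ax-\psi(x)\big)\ge\Big(\frac{s^\circ}a-\lambda_j\Big)x+\frac{s^\circ}{4a}x^2.$$
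Summation proves the first bound. For the second, write
$$s(X)-s^\circ=-\Gamma-\sum_{i,j}w_{ij}\lambda_j\big(\omega(x_i)-\omega(x_j^\circ)\big).$$
By the bound on $\omega'$ and Cauchy–Schwarz, the sum is $O(a^3\|X-X^\circ\|_F)$. Finally $\Gamma=O(a)$. ∎

**Lemma 14 (Closing the gap).** Let $\ell\to\infty$ be integers. There is $T\in[\log d,\ell^\ell\log d]$ such that the homogeneous flow satisfies $\sup_{\tau\ge\ell T}\Gamma=o(1)$.

**Proof.** *A nearly stationary window.* Since $|L|\le2a$, Lemma 7 gives $\int_0^\infty\|Y'\|_F^2=O_K(1)$. One of the intervals $[\ell^j\log d,\ell^{j+1}\log d]$, $0\le j<\ell$, contributes $o(1)$ to this integral. Call it $[T,\ell T]$. The function $Y'$ is $O_K(1)$-Lipschitz in time. Thus $\|Y'\|_F\le\kappa$ on the window, for some positive $\kappa=o(1)$.

At a time in the window, call $i$ *heavy* if $x_i\ge\kappa$. By (19),
$$\sum_{i\ \rm heavy}\|Ce_i-(s/q_i)e_i\|^2\le\kappa.$$
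The other indices have $q_i=a+o(1)$. Let $C_1$ be the compression of $C$ to their span. Up to errors $o(1)$ in operator norm,
$$C=\operatorname{diag}_{i\ \rm heavy}(s/q_i)\oplus C_1,\qquad q(X)C=sI\oplus aC_1. \tag{21}$$
In particular, the spectrum of $C_1$ lies within $o(1)$ of that of $C$.

*Every outlier is heavy.* We use a time-dependent version of the quadratic cone in Long's rank–inertia bound. Put $\nu=a\theta_r/2$ and
$$J=\tfrac12\big(q(X)C+Cq(X)\big)-\nu I.$$
Since $xq(x)\le\min\{\sqrt x,ax\}$,
$$s\le\|M_\star\|_F\|Xq(X)\|_F+a\|C-M_\star\|_{\rm op}\le1+a\delta+o(1)\le\nu/2.$$
By (21) and (R1), every eigenvalue of $J$ has absolute value at least $\nu/3$ on the window. Also $\|J'\|_{\rm op}=o(1)$. For a fixed vector $w$, the row $x=w^\top WC$ solves $x'=xq(X)C$. Therefore
$$(xJx^\top)'=2\nu\,xJx^\top+2\|xJ\|^2+o(\|x\|^2)\ge2\nu\,xJx^\top.$$

Suppose $J(T)$ has a positive eigenvalue. Choose $w$ of least norm such that $x(T)$ is a corresponding unit eigenvector. Then $\|x(\ell T)\|\gtrsim e^{\nu(\ell-1)T}$. On the other hand, (20) and $s\le\nu/2$ give
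$$\|x(\ell T)\|\le\|w\|\,\|W(\ell T)C\|_F\le e^{O_K(T)+\nu(\ell-1)T/2}.$$
These bounds conflict as $\ell\to\infty$. Hence $J(T)\prec0$. Continuity and invertibility give $J\prec0$ throughout the window, so $C_1\preceq(\theta_r/2+o(1))I$. By (21), there are $r$ distinct heavy indices $i_1,\dots,i_r$ with $s/q_{i_j}=\lambda_j+o(1)$.

*The value of $L$.* At $\tau=\ell T$, Lemma 7 gives $d^{-1}\|\Lambda/(2a\tau)-C\|_F^2\to0$. The Hoffman–Wielandt inequality and the semicircle law imply
$$2\int_0^{\ell T}s=\log\operatorname{tr}e^{\Lambda}\ge\lambda_{\max}(\Lambda)\ge2a\ell T(\delta-o(1)).$$
Since $|s|\le2a$, some time in the window has $s\ge a\delta-o(1)$.

At that time, write $L=s+\sum_iC_{ii}\omega(x_i)$. The indices that are not heavy contribute $o(1)$. Up to a total error $o(1)$, each heavy index contributes
$$\frac s{q_i}\omega(x_i)=\max_{x\ge0}\Big\{\frac s{q_i}\psi(x)-sx\Big\}\ge0.$$
Keep only $i_1,\dots,i_r$. Continuity of the maximum in its parameters gives $L\ge D(s)-o(1)\ge D(s^\circ)-o(1)$. Monotonicity of $L$ completes the proof. ∎

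### B.2 Transfer to the empirical flow

**Proof (of Theorem 8).** *The initial interval.* Let $\ell\to\infty$ so slowly that $\ell^{\ell+2}\log d=o(\log(1/\varepsilon))$, and set $\tau_a=\ell^2T$. For the homogeneous flow, $t$, $\|W\|_F$ and $\|WC\|_F$ are within a factor $e^{O_K(\ell T)}$ of $\varepsilon$ until time $\ell T$. Afterwards, Lemmas 13 and 14 give $d\|WC\|_F/dt=s=s^\circ+o(1)$. By time $\tau_a$, the norm $\|WC\|_F$ has gained a further factor of at least $e^{c\ell^2T}$. At $\tau_a$, therefore,
$$\Gamma=o(1),\qquad\|WC\|_F=(s^\circ+o(1))t,\qquad\|W(0)\|_F=o(t),\qquad t=\varepsilon^{1-o(1)}. \tag{22}$$

By (18), $\|R-C\|_{\rm op}\le4\|W\|_F^2$. Both the empirical and homogeneous factors have Frobenius norm at most $\varepsilon^{1-o(1)}$ on $[0,\tau_a]$. Gronwall's inequality shows that the factors, and their physical times, differ by at most $\varepsilon^{3-o(1)}$. Thus (22) also holds for the empirical flow, with $Y$ and $X$ still defined from $WC$. Denote its physical time at $\tau_a$ by $t_a$. By (13), $\|W\|_F\le2a\max\{t,t_a\}$.

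*Persistence until $t_0$.* Suppose $t_a\le t\le t_0$ and $\|WC\|_F\ge s^\circ t/2$. Then $\|G-WC\|_F\le32a^3t^3$, and hence
$$\|\dot W-P(Y)\|_F\le a^{O(1)}t^2. \tag{23}$$
Lemma 7 and the Lipschitz bound on $L$ give $\dot\Gamma\le a^{O(1)}t$. Together with Lemma 13, this yields
$$\Gamma\le a^{O(1)}t^2+o(1),\qquad\Big|\frac{\|WC\|_F}t-s^\circ\Big|+\|X-X^\circ\|_F\le a^{O(1)}t+o(1). \tag{24}$$
The exponents do not depend on $k_0$. For large $k_0$, (24) strictly improves the assumed lower bound on $\|WC\|_F$. Thus $\|G\|_F\gtrsim t$, the path reaches $t_0$, and (24) holds on $[t_a,t_0]$.

Put $Q=W/t$ and $F=Cq(X^\circ)/s^\circ-I$. The right-multiplier form of the flow and (24) give
$$\frac{dQ}{d\log t}=Q\big(F+E(t)\big),\qquad\|E(t)\|_{\rm op}\le a^{O(1)}t+o(1). \tag{25}$$
The matrix $F$ is symmetric. It vanishes on $v_1,\dots,v_r$ and has eigenvalues $a\lambda_j/s^\circ-1\le0$ for $j>r$.

*The shape.* Let $\xi\to0$ so slowly that $t_a$, $|\lambda_{r+1}-\delta|$, and the $o(1)$ terms in (24) and (25) are at most $\xi^2$. For $t_a\le t\le\xi$, Lemma 13 gives $\|Y\Pi_\xi^\perp\|_F^2=O_K(\xi)$. Since $P(Y)=q(YY^\top)Y$, integrating (23) gives $Q\Pi_\xi^\perp=o_F(1)$ at $t=\xi$. At that time, consequently,
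$$Q=s^\circ Y\Pi_\xi C^{-1}+o_F(1).$$
Also $Y^\top Y=X^\circ+o_F(1)$. After a left rotation, the first $r$ rows of $Y$ are $\operatorname{diag}(\sqrt{x_j^\circ})V^\top+o_F(1)$. The remaining block $Y_2$ satisfies
$$\|Y_2\|_{\rm op}=o(1),\qquad\|Y_2\|_F^2=\max\{x_0,0\}+o(1).$$
In particular, $Y_2V=o_F(1)$. Set $Z_0=aY_2\Pi_\xi$ below the threshold and $Z_0=0$ above it. Then $Q|_{t=\xi}=Q^\circ+o_F(1)$, where $Q^\circ$ is the block matrix in (5).

For large $k_0$, we have $\int_\xi^{t_0}\|E(t)\|_{\rm op}\,dt/t\le1/(2a)$. Since $F\preceq0$, the propagator of (25) on this interval is $(t_0/\xi)^F+E$ with $\|E\|_{\rm op}\le1/a$. Moreover $\|Q^\circ F\|_F=O_K(\xi)$, so $Q^\circ(t_0/\xi)^F=Q^\circ+o_F(1)$. This proves (5) and part 2.

*The unused singular values.* Above the threshold, the sum of the $r+1$ largest eigenvalues of $F$ tends to some $-\gamma_0<0$. Applying (25) to the exterior power on $[t_a,t_0]$ gives
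$$\sigma_{r+1}(Q)^{r+1}\le\|\wedge^{r+1}Q\|_F\le O_K(1)\,(t_a/t_0)^{\gamma_0-o(1)}\qquad\text{at }t=t_0.$$
Part 1 follows with $\gamma_1=\gamma_0/(2r+2)$. ∎

## Appendix C Recovery Above the Threshold

**Lemma 15 (Gradient bounds at rank $r$).** Let $W\in\mathbb R^{r\times d}$, $\lambda\ge0$, and $E=\lambda M_\star-W^\top W$. Then
$$\|W\mathcal A^*\mathcal A(E)-WE\|_F\lesssim\delta\|W\|_{\rm op}\|E\|_F,\qquad\|W\mathcal A^*z\|_F\le(1+O(\delta))\|W\|_{\rm op}\|z\|.$$
If $\sigma_r(WU)\ge\kappa\|W\|_{\rm op}>0$, then $\|WE\|_F\ge\frac12\kappa^2\|W\|_{\rm op}\|E\|_F$.

**Proof.** Pair the first two matrices with $B\in\mathbb R^{r\times d}$ of unit Frobenius norm. The symmetric part of $W^\top B$ has rank at most $2r$ and Frobenius norm at most $\|W\|_{\rm op}$. Apply (R2) and its polarized form.

For the last assertion, let $\Pi_W$ project onto the row space of $W$. Then $\sigma_r(\Pi_WU)\ge\kappa$. Since $E\Pi_W^\perp=\lambda M_\star\Pi_W^\perp$, we get $\|\Pi_WE\Pi_W^\perp\|_F\ge\kappa\|E\Pi_W^\perp\|_F$. Thus $\|E\|_F\le(2/\kappa)\|\Pi_WE\|_F$. Finally, $\|WE\|_F\ge\kappa\|W\|_{\rm op}\|\Pi_WE\|_F$. ∎

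**Proof (of Proposition 9).** Drop the bars and regard $W$ as an $r\times d$ matrix. Here $\delta=O(1/a)$ and $M\preceq t^2I$. Put $E_t=M_\star-M_\star^t\succeq0$ and
$$\Delta=\tfrac12\|M_\star-M\|_F^2-\tfrac12\|E_t\|_F^2=\langle E_t,t^2I-M\rangle+\tfrac12\|M_\star^t-M\|_F^2. \tag{26}$$
Both terms on the right are nonnegative. Equation (5), $\pi_j=1-O(1/a)$, and the Davis–Kahan inequality give $M/t_0^2=UU^\top+O(1/a)$ at $t_0$. Hence $\Delta/t_0^2=O(1/a)$ initially.

Let $G_0=W(M_\star-M)$. Since $s(1-p(s))\le se^{-as}\le1/a$, we have $\langle G,\dot W\rangle\ge\|G\|_*-r\|G\|_F/a$. For $t\le1$, Lemma 15 then gives
$$\langle G_0,\dot W\rangle\ge\|G_0\|_*-O(t/a).$$
Let $\Pi^t$ project onto the range of $E_t$. Using $M^{3/2}\preceq t^2M^{1/2}$ and $M^{1/2}\succeq M/t$,
$$\|G_0\|_*\ge\operatorname{tr}\big(M^{1/2}(M_\star-M)\Pi^t\big)\ge\langle M^{1/2},E_t\rangle\ge\langle M,E_t\rangle/t.$$
Therefore
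$$\dot\Delta=-2\langle G_0,\dot W\rangle+2t\operatorname{tr}E_t\le\frac2t\langle E_t,t^2I-M\rangle+O(t/a)\le\frac{2\Delta}t+O(t/a).$$
Integration from $t_0=a^{-k_0}$ gives $\Delta\lesssim t^2\log a/a$. By (26), this proves the first assertion.

If $t^2\le\theta_r/2$, the first term in (26) now gives $U^\top MU\succeq t^2I/2$. If $\theta_r/2\le t^2\le1$, the second gives $U^\top MU\succeq\theta_rI/4$. If the path reaches $t=1$, then $\|M-M_\star\|_F\lesssim\sqrt{\log a/a}$ at that time. Loss monotonicity and (R2) preserve this bound afterwards, up to a constant factor.

At all times, then, $\sigma_r(WU)\gtrsim\|W\|_{\rm op}\gtrsim t_0$. Lemma 15 and (R2) give $\|G\|_F\gtrsim t_0\|z\|$. Exponential convergence follows from (13) and (R2). ∎

**Proof (of Theorem 4, part 1).** At $t_0$, we have $\|W-\overline W\|_F\le\sqrt d\,\varepsilon^{\gamma_1}\le\varepsilon^{\gamma_1/2}$. By (18) and Lemma 11, the vector field is $O_K(1)$-Lipschitz within Frobenius distance one of the bounded path $\overline W$. For a small $\gamma_2>0$, Gronwall's inequality gives $\|W-\overline W\|_F\le\varepsilon^{\gamma_1/4}$ during the next $\gamma_2\log(1/\varepsilon)$ units of $\tau$. At the end of this interval, Proposition 9 gives $\|M-M_\star\|_*\le\varepsilon^\gamma$ for some fixed $\gamma>0$.

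Now fix the data and the width. The polynomial $\Phi$ vanishes on the compact set of factors of $M_\star$. The Łojasiewicz inequality (Absil et al., 2005, Lemma 2.1) gives $\|G\|_F\ge\kappa\Phi^\vartheta$ on a neighborhood of this set, for some $\kappa>0$ and $\vartheta<1$. By (13),
$$-\frac{d\Phi}{d\tau}\ge\frac2a\|G\|_F\Big\|\frac{dW}{d\tau}\Big\|_F.$$
A segment in this neighborhood that starts at loss $\Phi_1$ thus has length at most $a\Phi_1^{1-\vartheta}/(2\kappa(1-\vartheta))$. As $\varepsilon\downarrow0$, the point found above approaches the set of factors and its loss tends to zero. The remaining path therefore cannot leave the neighborhood, and its length tends to zero. ∎

## Appendix D Memorization Below the Threshold

### D.1 The edge component

**Proof (of Lemma 10).** The identity $Z_0=Z_0\Pi_\xi$ survives an increase of $\xi$. We may therefore let $\xi\to0$ so slowly that (R3) applies and $\|Z\|_{\rm op}=o(\xi)$ at $t_0$.

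Let $B=q(G^\top G/\|G\|_F^2)$. Then $Z'=ZRB/(a\delta)$ and $\|R\|_{\rm op}\le2\rho$. Under (6), both norms of $Z$ grow by at most the factor $\exp(2a^{1/4}/\delta)=O_K(1)$. Thus $\|Z\|_{\rm op}=o(\xi)$ and $\|Z\|_F=O_K(1)$, which gives $\|Z^\top Z\|_F=o(1)$. Also $\mu\ge\tilde\chi t_0^2/2$ is bounded below independently of $d$.

By (11), $aI-B\succeq0$ has trace at most $a^3$. Hence
$$Z'=\delta^{-1}ZR+\rho\,o_F(1). \tag{27}$$
The outliers of $C$ span only $r$ dimensions, so
$$Z\Pi C=\delta Z\Pi+o_F(1),\qquad\|\Pi^\perp C\|_{\rm op}\le\delta+o(1).$$
Apply (R3) to $z_\perp/\zeta$. Since $\|ZR_2\|_F\le\|Z\|_{\rm op}/\xi=o(1)$,
$$ZR=\beta ZC+\zeta ZR_1+\rho\,o_F(1), \tag{28}$$
where $R_1$ satisfies (17). If $\zeta=0$, omit the second term.

Write $f_0=\|Z\Pi\|_F$ and $f_1=\|Z\Pi^\perp\|_F$. Projecting (27) and (28) gives
$$|f_0'-\beta f_0|\le\zeta f_1+o(\rho),\qquad f_1'\le|\beta|f_1+\zeta(f_0+f_1)+o(\rho).$$
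Since $h\le1/10$, these imply (8).

Next, $\langle y,\mathcal A(Z^\top Z)\rangle=\langle Z,ZC\rangle$ differs from $\mu$ by at most $\mu h^2+o(1)$. For every unit $\hat z\perp y$, (R3) gives $|\langle Z,Z\mathcal A^*\hat z\rangle|\le\mu(2h+h^2)+o(1)$. This proves (7).

The upper bound in (9) follows from (28). For the lower bound, the blocks $Z\Pi R\Pi$ and $Z\Pi R\Pi^\perp$ are orthogonal, and (17) gives
$$\|Z\Pi R\|_F^2\ge\delta^2f_0^2(\beta^2+\zeta^2/4)-o(\rho^2).$$
Therefore $\|ZR\|_F\ge\delta f_0\rho\,(\frac12-\sqrt2h-o(1))\ge\delta f_0\rho/4$.

Finally,
$$\langle ZR,ZRB\rangle\ge a\|ZR\|_F^2-a^3\|ZR\|_{\rm op}^2\ge\tfrac a2\|ZR\|_F^2.$$
By (13), $a\delta\rho\rho'\le-a\|ZR\|_F^2-2\|SR\|_F^2$. Together with (9), this proves (10). ∎

### D.2 The entire forward path

**Proof (of Theorem 4, part 2, and Theorem 5).** We treat two cases together.

- *Case A:* $\chi\ge\chi_0$. Put $\varpi=\max\{1/\chi,a^{-1/4}\}$ and $\hat\mu=\mu$. By (15), $\tilde\chi\ge\chi/2$.
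- *Case B:* $r=1$ and $0<\chi\le\sqrt a$. Put $\varpi=a^{-1/4}$, $\hat\mu=\mu+t^2$, and $\iota=\|S/t-u_1^\top\|$. By (5) and (16), a choice of sign for $u_1$ gives $\iota=O(1/a)$ at $t_0$.

Large $\chi_0$ and $K_0$ make $\varpi$ as small as needed. The implied constants below do not depend on these choices. Define
$$\Theta=\varpi+\textstyle\int\zeta.$$
At $t_0$, (18) gives $\|z-y\|\le8a^2t_0^2=O(a^{-2})$.

*The first interval.* Fix a small constant $c_1$, and let $\rho_*$ be a small positive power of $\varpi$, chosen below. Consider the maximal interval on which (6) holds together with
$$\rho\ge\rho_*,\qquad\zeta\le c_1\beta,\qquad\text{and, in Case B,}\quad k\le2,\quad\iota\le c_1. \tag{29}$$
We show that it ends only when $\rho=\rho_*$. Since $\beta>0$, (8) gives $h\lesssim\Theta$.

In Case B, (R1), (18), (9) and (16) give
$$SR=\beta t\big[(1+O(\iota))u_1^\top+O(1/a+\zeta/\beta)\big],\qquad\|ZR\|_F^2\lesssim(a\delta)^2kx_0t^2\beta^2\lesssim a^{-1/2}t^2\beta^2.$$
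Thus $\|SR\|/\|G\|_F=1-O(a^{-1/2})$. The contribution of $ZR$ to $G^\top G/\|G\|_F^2$ has operator norm $o(1)$, so
$$\dot S=p\Big(\frac{\|SR\|}{\|G\|_F}\Big)\frac{SR}{\|SR\|}+o(1)=u_1^\top+O(a^{-1/2}+\zeta/\beta).$$
Moreover,
$$(\log t)'=\frac{\|G\|_F}{a\delta t}=\beta+O\big(\zeta+\beta(\iota+a^{-1/2})\big). \tag{30}$$
Integrate $\dot S$, using $t'\lesssim t\beta$ and the monotonicity of $t$. This gives $\iota\lesssim\Theta$.

In Case A, $\|\mathcal A(S^\top S)\|\lesssim t^2\le2\mu/\tilde\chi\lesssim\mu\varpi$. In Case B, $\|\mathcal A(S^\top S)-t^2y\|\lesssim t^2\iota$. In both cases, (7) yields
$$\|z-(1-\hat\mu)y\|\le\hat\mu\,\min\{\tfrac12,O(\Theta)\}. \tag{31}$$
Since $\beta>0$, it follows that $\hat\mu\le2$. It also follows that $\zeta\lesssim\hat\mu\Theta$.

Equation (10) gives $\rho'\le-c\hat\mu\rho$, using $\|SR\|\gtrsim t\rho$ in Case B. Consequently, for a constant $c_2$ independent of $\rho_*$,
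$$\Theta'=\zeta\le-c_2\Theta\,\rho'/\rho,\qquad\text{so}\qquad\Theta\le\varpi(2/\rho)^{c_2}.$$
Choose $\rho_*=\varpi^{1/(2c_2+2)}$. Then
$$\Theta\lesssim\sqrt\varpi\,\rho_*,\qquad\zeta\lesssim\sqrt\varpi\,\rho. \tag{32}$$
These bounds strictly improve the conditions on $h$, $\iota$ and $\zeta/\beta$.

The ratio of $\mu$ to its initial value is $O(t_0^{-2})$. In Case A this follows from $\mu\le2$. In Case B it follows from $k\le2$ and $t^2\le2$. By (8) and (32),
$$\textstyle\int\rho\le\int(\beta+\zeta)\lesssim\log a,$$
which improves the last condition in (6).

It remains to control $k$. In Case B, (8) and (30) give $(\log k)'=O(\zeta+\beta\Theta)$. Hence
$$|\log k|\lesssim a^{-1/8}\log a. \tag{33}$$
In Case A, whenever $k\le9/10$,
$$\|Z\|_F^2=k(1+h^2)a^2x_0t^2\le a^2x_0t^2.$$
At such times, (9), Lemma 15 and (15) give
$$(\log t)'\le\big(\beta+\zeta+o(\rho)\big)\Big(x_0+\frac{1+O(\delta)}{(a\delta)^2}\Big)^{1/2}\le\beta+\zeta+O(\rho/a).$$
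Thus $(\log k)'\ge-3\zeta-O(\rho/a)$ whenever $k\le9/10$. Integration gives $k\ge4/5$ throughout.

All auxiliary conditions have been strictly improved. Since $\hat\mu$ is bounded below, the first interval ends at a finite time with $\rho=\rho_*$. At that time, (31) and (32) give
$$\hat\mu=1+O(\rho_*),\qquad h\lesssim\rho_*,\qquad\text{and, in Case B,}\quad\iota\lesssim\rho_*. \tag{34}$$

*The second interval.* Let $\mu_1$ be the value of $\mu$ at that time, and let $\mathcal I$ be the integral of $\rho$ from then on. Under (6), the bounds (9), $\|Z\|_F\le2at$ and $a\delta>1$ give $(\log t)'\lesssim\rho$. Combine this with (8) and $\|\dot S\|_{\rm op}\le1$. While $\mathcal I$ is below a small constant, $\mu$, $t$ and $k$ change by factors $1+O(\mathcal I)$, and $h$ and $\iota$ are $O(\rho_*+\mathcal I)$. In particular, (6) persists. It therefore suffices to prove
$$\mathcal I\lesssim\sqrt{\rho_*}. \tag{35}$$

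If $\mu_1\ge1/4$, then (10) gives $\mathcal I\lesssim\rho_*$. Otherwise, (34) shows that we are in Case B and $t^2\ge1/2$. While $\rho\ge\mu_1\sqrt{\rho_*}$ and $\mathcal I\le\rho_*^{3/4}$, equation (7) gives
$$\big\|z-\mathcal A\big((1-\mu)M_\star-S^\top S\big)\big\|\lesssim\mu_1\rho_*^{3/4}\le\rho_*^{1/4}\rho.$$
Lemma 15, with $\lambda=1-\mu$, then gives $\|SR\|\gtrsim\rho$. By (10), $\rho'\le-c\rho$. Thus $\mathcal I\lesssim\rho_*$ until $\rho\le\mu_1\sqrt{\rho_*}$. From then on, $\rho'\le-\mu_1\rho/32$, so the remaining integral is at most $32\sqrt{\rho_*}$. This proves (35).

Hence (6) holds forever and $\rho\to0$. The total physical time $t_\infty$ is finite, and $W$ converges by (13).

*Terminal values.* In Case A, $t_\infty^2\le2\mu(\infty)/\tilde\chi\lesssim1/\chi$. For $t\ge t_0$,
$$\|M\|_F\le\sqrt r\,t^2+\|Z^\top Z\|_F\lesssim1/\chi.$$
For $t\le t_0$, $\|M\|_F\le2at_0^2\le2a^{-3}\lesssim1/\chi$. This proves part 2 of Theorem 4. It also proves Theorem 5 when $\chi>\sqrt a$, once $K_0$ is large enough that $\sqrt a\ge\chi_0$.

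In Case B, the limit has $z=0$. By (7) and (R2), $\|(1-\mu)M_\star-S^\top S\|_F\lesssim\mu\sqrt{\rho_*}$ there. Since $\|Z^\top Z\|_F=o(1)$,
$$\|M(\infty)-M_\star\|_F=\mu(\infty)\big(1+O(\sqrt{\rho_*})\big).$$
Here $\rho_*$ is a fixed negative power of $a$. Equations (16) and (33)–(35) give, for some $c_0>0$,
$$\mu(\infty)+t_\infty^2=1+O(a^{-c_0}),\qquad\mu(\infty)=\chi t_\infty^2\big(1+O(a^{-c_0})\big).$$
Solving for $\mu(\infty)$ proves the first formula of Theorem 5. At every time, $\langle M,M_\star\rangle\le\|M\|_{\rm op}\le t_\infty^2$. Thus $\|M-M_\star\|_F\ge1-t_\infty^2$, which proves the second. ∎

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227(1):494–521, 2011.

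P. Beneventano, M. Abdelmoneum, and T. Poggio. The spectral dynamics and noise geometry of Muon. arXiv:2606.08388, 2026.

J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

Å. Björck and C. Bowie. An iterative algorithm for computing the best estimate of an orthogonal matrix. *SIAM Journal on Numerical Analysis*, 8(2):358–364, 1971.

G. Braun, I. Hashimoto, and M. Imaizumi. Overfitting of spectral gradient descent: How matrix geometry shapes generalization and implicit bias. arXiv:2609.32270, 2026.

R. W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra and its Applications*, 146:79–91, 1991.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In *Advances in Neural Information Processing Systems*, 2019.

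K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366, 2001.

L. Demanet and P. Hand. Stable optimizationless recovery from phaseless linear measurements. *Journal of Fourier Analysis and Applications*, 20:199–221, 2014.

S. Dragutinović, Y. Zhang, and R. Ranganath. To use or not to use Muon: How simplicity bias in optimizers matters. arXiv:2603.00742, 2026.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, pages 84–106, 1988.

S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, and N. Srebro. Implicit regularization in matrix factorization. In *Advances in Neural Information Processing Systems*, 2017.

K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Technical blog, 2024.

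C. Kang, J. Yun, B. Shin, Y. Cho, and C. Yun. Uniform spectral growth under factor-wise gradient orthogonalization in low-rank matrix factorization. arXiv:2602.06385, 2026.

G. Y. Kim and M.-h. Oh. Convergence of Muon with Newton–Schulz. In *International Conference on Learning Representations*, 2026.

J. Kim, E. Nichani, D. Wu, A. Bietti, and J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554, 2026.

Y. Li, T. Ma, and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. In *Conference on Learning Theory*, 2018.

Z. Li, Y. Luo, and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. In *International Conference on Learning Representations*, 2021.

Y. Long. Finite spectral depth controls Gaussian entrance rank and avoidance of the first gradient-flow saddle. arXiv:2611.05022, 2026.

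J. Ma, Y. Huang, Y. Chi, and Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.

M. Rhee, J. Simon, and D. Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.

A. Roy and S. Chakraborty. Training-loss guarantees for Muon with finite-step Newton–Schulz orthogonalization. arXiv:2610.03306, 2026.

E. Shulgin, S. Laing, A. Orvieto, and P. Richtárik. A quadratic lens on Muon's polar update: Benefits, pitfalls, and the role of Newton–Schulz. arXiv:2610.30280, 2026.

D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2106.15013.
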